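\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lcfs}{\textsc{Fractional-LCFS-EQUI}}

\begin{document}
\title{The Exact Competitive Ratio of EQUI for Flow Time\\ Under a Sum Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online scheduling is considered for servers that consume power $s^\alpha$ at speed $s$ and share one power budget. For every $\alpha>1$, we determine the exact competitive ratio for flow time of EQUI, the algorithm that runs all outstanding jobs at one speed. The ratio is approximately $1.603$ for $\alpha=2$ and $1.160$ for $\alpha=3$. As $\alpha\to1$, it is asymptotic to $2^q/\sqrt e$, where $q=\alpha/(\alpha-1)$. For $\alpha=2$, $\alpha=3$ and all $\alpha\le13/9$, the same ratio is exact for flow time + energy. We then consider all algorithms that select jobs by a fixed rule from the arrival order and number of outstanding jobs, and run them at a common speed depending only on that number. For both objectives, the best ratio in this class is $\Theta((q/\ln q)^2)$ as $\alpha\to1$. The \lcfs{} algorithm of Vaze and Nair attains this order when suitably tuned.
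\end{abstract}

\section{Introduction}
When servers with tuneable speeds draw on a common power supply, a scheduler has to balance two effects. Spreading the power over many jobs increases the total speed, while concentrating it finishes individual jobs sooner. Vaze and Nair \cite{VN} studied this problem with power function $s^\alpha$, $\alpha>1$, for the {\it flow time} and {\it flow time + energy} objectives. The flow time problem is the same as that of dividing a pool of servers among parallelizable jobs with speedup $k^{1/\alpha}$.

Two algorithms are analyzed in \cite{VN}, and neither needs the job sizes. EQUI runs every outstanding job at the same speed. \lcfs{} does so only for the latest $\beta$ fraction of them. In this paper, we ask how far the guarantees for these algorithms can be improved, and whether a different selection of jobs would help. Throughout, $p=1/\alpha$ and $q=\alpha/(\alpha-1)$.

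{\bf Prior Work.}
For flow time with all jobs available at time $0$, the heSRPT algorithm is optimal \cite{BVH}, and \cite{VN} bounds the competitive ratio of EQUI by $(2-p)q$, which is $3$ for $\alpha=2$. For online arrivals, \cite{VN} bounds the ratio of \lcfs{} by a function of $\alpha$, provided $\beta$ is small enough. With $\beta=1/6$, the flow time + energy bounds are $693$ for $\alpha=2$ and $680$ for $\alpha=3$, and the flow time bounds are about half as large. The job selection rule is that of LAPS \cite{EP}, and related potential function analyses appear in \cite{Chan,Gupta}.

The best earlier bound that we know of for EQUI with arbitrary arrivals is due to Edmonds \cite{Edmonds}; see also the account in \cite{Vaze}. His theorem for strictly sublinear speedup functions needs no resource augmentation, and gives a flow time ratio of at most $2^q$. This is $4$ for $\alpha=2$ and about $2.83$ for $\alpha=3$. At $\alpha=1$, EQUI is Round Robin and has an unbounded ratio \cite{MPT}. We are not aware of an exact ratio with online arrivals for any $\alpha>1$.

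We prove the following results, all for online arrivals and without resource augmentation.
\begin{itemize}
\item For every $\alpha>1$, the flow time competitive ratio of EQUI equals a number $\rho(\alpha)$ given by a max-min formula in three real variables. We have $\rho(2)\approx1.603$ and $\rho(3)\approx1.160$. For $\alpha\le13/9$ there is a closed form, which shows that the bound $2^q$ is too large by a factor tending to $\sqrt e$ as $\alpha\to1$.
\item For $\alpha=2$, $\alpha=3$ and $\alpha\le13/9$, the flow time + energy ratio of EQUI is also exactly $\rho(\alpha)$.
\item For both objectives, \lcfs{} has ratio at least $1/\beta$. For $\alpha=2$, no choice of $\beta$ brings its ratio below $(1+\sqrt3)/2\approx1.366$.
\item For both objectives, every equal-speed rank rule (defined in Section \ref{sec:rank}) has ratio $\Omega((q/\ln q)^2)$ as $\alpha\to1$. With a suitable $\beta$, \lcfs{} is within an absolute constant factor of this bound.
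\end{itemize}

\section{Problem Formulation}
A finite set of jobs arrives over time, and job $j$ has size $w_j$. A schedule gives each outstanding job a speed $s_j(t)\ge0$, subject to
\[
P_{\rm sum}(t)=\sum_j s_j(t)^\alpha\le N,
\]
where $N>0$ is the power budget. A job departs once it has received $w_j$ units of work. With $n(t)$ outstanding jobs at time $t$, the two problems are
\begin{align}
&\min\int n(t)\,dt,\label{eq:flow}\\
&\min\int\big(n(t)+P_{\rm sum}(t)\big)\,dt.\label{eq:energy}
\end{align}

Let $P_n=N$ for Problem \eqref{eq:flow}, and $P_n=\min\{n,N\}$ for Problem \eqref{eq:energy}. With $n$ outstanding jobs, \lcfs{} with parameter $\beta\in(0,1]$ runs the latest $m=\lceil\beta n\rceil$ of them at speed $(P_n/m)^p$. EQUI is the case $\beta=1$. Simultaneous arrivals are ordered as in the input.

{\bf Metric.}
For fixed $\alpha$ and $N$, the competitive ratio of an algorithm is the supremum over inputs of its cost divided by the cost of the offline optimum $\opt$. We write $n_o(t)$ and $P^o_{\rm sum}(t)$ for the number of outstanding jobs and the power of $\opt$. The {\it lag} $z_j(t)$ of job $j$ is its remaining size with the algorithm minus its remaining size with $\opt$. It is zero until $j$ arrives, and is Lipschitz in $t$. We often use the identities $p+1/q=1$ and $pq=q-1$.

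\begin{remark}\label{rem:units}
In all lower bound constructions, work is measured in units of $N^p$. The constraint then reads $\sum_js_j^\alpha\le1$, and a schedule uses energy at most $N$ times its length.
\end{remark}

\section{EQUI with Online Job Arrivals}
Let $\theta=q^{1/q}/(1+p)$. The weighted AM-GM inequality gives $\theta<1$. For $A>0$ and $0\le b\le u\le1$, put $\eta=1-u$ and
\begin{align}
H&=\big(A^q(u^q-b^q)+\eta^q\big)^{1/q},\notag\\
L(A,u,b)&=1-b+\theta\big(Au^{1+p}+\eta^{1+p}\big)-H,\label{eq:L}\\
g(A)&=\min_{0\le b\le u\le1}L(A,u,b),\qquad \rho(\alpha)=\frac1{\max_{A>0}g(A)}.\notag
\end{align}
Lemma \ref{lem:saddle} shows that the maximum exists and is positive.

\begin{theorem}\label{thm:equi}
For every $\alpha>1$ and $N>0$, the competitive ratio of EQUI for Problem \eqref{eq:flow} is exactly $\rho(\alpha)$.
\end{theorem}

Appendix \ref{app:num} evaluates $\rho(2)\approx1.6034$ and $\rho(3)\approx1.1601$. For smaller exponents there is a closed form.

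\begin{corollary}\label{cor:closed}
If $(1+p)^{q-1}\ge q$, and in particular if $1<\alpha\le13/9$, then
\[
\rho(\alpha)=\frac1{1-(1-\theta^q)^{1/q}} .
\]
Consequently, $\rho(\alpha)=(1+o(1))\,2^q/\sqrt e$ as $\alpha\to1$.
\end{corollary}

\begin{theorem}\label{thm:energy}
Let $A$ maximize $g$, and put $\ell=q^{1/q}\alpha^p$ and $x_1=\max\{1,A\alpha^{-p}\}$. Suppose that
\begin{itemize}
\item[(i)] $2/\rho(\alpha)\le1+\ell x-x^q$ for both $x=1$ and $x=x_1$, and
\item[(ii)] $\alpha\le2$ or $1/\rho(\alpha)\le\ell-1$.
\end{itemize}
Then, for every $N>0$, the competitive ratio of EQUI for Problem \eqref{eq:energy} is exactly $\rho(\alpha)$. Both conditions hold for $\alpha=2$, for $\alpha=3$, and for $1<\alpha\le13/9$.
\end{theorem}

{\it Discussion:} For $\alpha=2$ and $3$, the exact ratio with online arrivals is smaller than the bound of \cite{VN} for jobs that are all available at time $0$. Some restriction on $\alpha$ is necessary in Theorem \ref{thm:energy}. For $N\ge1$ and $\alpha\ge2$, a single job costs EQUI $2$ per unit of work and costs $\opt$ only $\ell$. The quotient $2/\ell$ tends to $2$ as $\alpha\to\infty$, whereas $\rho(\alpha)\to1$ by \eqref{eq:gpos} with $A=1$.

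We prove Theorem \ref{thm:equi} next. The lemmas, Corollary \ref{cor:closed} and Theorem \ref{thm:energy} are proved in the appendix.

\subsection{Potential Function}
The potential functions of \cite{EP,Chan,VN} weight the positive lags by arrival order. We order the lags by size instead. We also keep the negative lags, since they represent work that $\opt$ still has to pay for.

Let $h_+$ and $h_-$ be continuous, non-negative and non-decreasing functions on $[0,\infty)$, and put $\omega_i^\pm=N\int_{(i-1)/N}^{i/N}h_\pm$. Let $z_1^+\ge z_2^+\ge\cdots$ be the positive lags, and let $z_1^-\ge z_2^-\ge\cdots$ be the absolute values of the negative lags. Define
\begin{equation}\label{eq:phi}
\Phi(t)=\sum_i\omega_i^+z_i^+(t)-\sum_i\omega_i^-z_i^-(t).
\end{equation}
This is a continuous piecewise linear function of the lags, so it is Lipschitz in $t$ and has no jumps. It vanishes before the first arrival and after both schedules have finished.

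\begin{lemma}\label{lem:drift}
For almost every $t$, the following holds with $\nu=n(t)/N$ and with $s$ the speed used by EQUI. There are $0\le b\le u\le\nu$ and $a\ge0$ such that $n_o(t)/N=\nu-b+a$ and
\[
\frac1N\frac{d\Phi}{dt}\le\Big(\frac{P^o_{\rm sum}(t)}N\Big)^pX^{1/q}-sY,
\]
where
\[
X=\int_b^uh_+^q+\int_0^{\nu-u+a}h_-^q,\qquad Y=\int_0^uh_++\int_0^{\nu-u}h_- .
\]
When $\nu=0$, the term $sY$ is zero.
\end{lemma}

For flow time, we take $h_\pm=y_\pm$, where
\begin{equation}\label{eq:y}
y_+(r)=Aq^{1/q}r^p,\qquad y_-(r)=q^{1/q}r^p .
\end{equation}
The second sum in \eqref{eq:phi} is then a continuous version of the heSRPT cost of the negative lags. Potential functions built from the optimal cost of remaining work are also used in \cite{CIP}.

\subsection{Worst Case Input}
As in the Round Robin lower bound of \cite{MPT}, ever smaller jobs arrive ever faster, and the algorithm finishes none of them while the arrivals last. We define the input for general $\beta$, since it is used again in Section \ref{sec:rank}.

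Job $k=1,2,\dots$ arrives at time $1-1/k$ and has size
\[
w_k=k^{-3}+\sum_{n\ge k,\ (1-\beta)n<k}\frac{\lceil\beta n\rceil^{-p}}{n(n+1)} .
\]
Comparing the sum with an integral gives, as $k\to\infty$,
\begin{equation}\label{eq:G}
w_k=(G_\beta+o(1))\,k^{-1-p},\qquad G_\beta=\frac{1-(1-\beta)^{1+p}}{(1+p)\beta^p}.
\end{equation}
Let $\sigma_K$ consist of the first $K$ jobs. The gap between arrivals $n$ and $n+1$ is $1/(n(n+1))$. As long as no job has departed, the sum in $w_k$ bounds the work that job $k$ has received. Hence no job departs before time $1-1/(K+1)$. For both problems, the flow time of the algorithm on $\sigma_K$ is therefore at least
\begin{equation}\label{eq:algcost}
\sum_{n=1}^K\frac1{n+1}\ge\ln K-1 .
\end{equation}

The offline schedule treats the jobs in two ways. A fraction $u$ of them is finished quickly. The rest are run slowly, and are completed by heSRPT after time $1$.

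\begin{lemma}\label{lem:offline}
Let $u\in(0,1]$, $\eta=1-u$, $\xi\in(0,1)$, $c_1>0$ and $c_2\ge0$ satisfy
\[
uc_1(1-\xi^q)+\eta c_2=q,\qquad c_1^p(1-\xi^q)=qG_\beta,\qquad c_2^p\le qG_\beta .
\]
Then, for both problems, the cost of $\opt$ on $\sigma_K$ as $K\to\infty$ is at most
\[
\Big(1-u\xi+q^{1/q}\eta^{1+p}\big(G_\beta-c_2^p/q\big)+o(1)\Big)\ln K .
\]
\end{lemma}

The optimizer in \eqref{eq:L} supplies parameters of exactly this kind.

\begin{lemma}\label{lem:saddle}
The function $g$ attains a positive maximum. At a maximizer $A$, the minimizer $(u,b)$ of $L$ is unique and has $0<b<u$. Put
\begin{equation}\label{eq:c}
\xi=b/u,\qquad c_1=qA^qu^{q-1}/H^q,\qquad c_2=q\eta^{q-1}/H^q .
\end{equation}
Then $c_2\le1$, and
\begin{gather}
uc_1(1-\xi^q)+\eta c_2=q,\qquad c_1^p(1-\xi^q)=\frac q{1+p},\label{eq:balance}\\
g(A)=1-b+q^{1/q}\eta^{1+p}\Big(\frac1{1+p}-\frac{c_2^p}q\Big).\label{eq:value}
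\end{gather}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:equi}}
\begin{proof}
Let $A$ maximize $g$.

{\it Upper bound.} Apply Lemma \ref{lem:drift} with \eqref{eq:y}. Then
\[
X=A^q(u^q-b^q)+(\nu-u+a)^q,\qquad Y=\theta\big(Au^{1+p}+(\nu-u)^{1+p}\big).
\]
Let $X_0$ be the value of $X$ at $a=0$. Minkowski's inequality gives $X^{1/q}\le X_0^{1/q}+a$. For $\nu>0$ we have $s=\nu^{-p}$, and by homogeneity
\begin{equation}\label{eq:key}
X_0^{1/q}-\nu^{-p}Y=\nu-b-\nu L(A,u/\nu,b/\nu)\le\nu-b-\nu g(A).
\end{equation}
For $\nu=0$ we have $X_0=Y=b=0$. Since $P^o_{\rm sum}\le N$, both cases give
\[
g(A)\,n(t)+d\Phi/dt\le n_o(t).
\]
Integrating over time shows that the ratio is at most $1/g(A)=\rho(\alpha)$.

{\it Lower bound.} Take $\beta=1$, so that $G_\beta=1/(1+p)$. The parameters of Lemma \ref{lem:saddle} satisfy the hypotheses of Lemma \ref{lem:offline}, because $c_2^p\le1<q/(1+p)$. By \eqref{eq:value}, $\opt$ costs at most $(g(A)+o(1))\ln K$ on $\sigma_K$. Comparing with \eqref{eq:algcost} shows that the ratio is at least $\rho(\alpha)$. This lower bound holds for Problem \eqref{eq:energy} as well.
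\end{proof}

\section{Other Equal-Speed Algorithms}\label{sec:rank}
We first bound what can be gained by tuning $\beta$ at a fixed $\alpha$.

\begin{theorem}\label{thm:beta}
For every $\alpha>1$ and $\beta\in(0,1]$, and for both problems, the competitive ratio of \lcfs{} is at least
\[
\frac1{1-(1-qG_\beta^q)^{1/q}}\ >\ \frac1\beta .
\]
For $\alpha=2$, it is at least $(1+\sqrt3)/2$ for every $\beta$.
\end{theorem}

\begin{proof}
Since $G_\beta=\beta^{-p}\int_{1-\beta}^1r^p\,dr$, H\"older's inequality gives $qG_\beta^q<1-(1-\beta)^q$. Thus $\xi=(1-qG_\beta^q)^{1/q}$ lies in $(1-\beta,1)$. Lemma \ref{lem:offline} with $u=1$, $c_1=G_\beta^{-q}$ and $c_2=0$, together with \eqref{eq:algcost}, gives a ratio of at least $1/(1-\xi)$.

For $\alpha=2$, put $x=\sqrt{1-\beta}$. Then $2G_\beta^2=\frac89(1-x^3)^2/(1-x^2)$, whose derivative has the sign of $x(1-2x-2x^2)$. Its maximum is $4\sqrt3-6$, attained at $x=(\sqrt3-1)/2$. Hence $\xi\ge2-\sqrt3$, and $1/(1-\xi)\ge(1+\sqrt3)/2$.
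\end{proof}

Next, we allow any choice of positions in the arrival order. The $r$-th oldest outstanding job has {\bf rank} $r$. An {\bf equal-speed rank rule} specifies, for every $n\ge1$, a non-empty set $S_n\subseteq\{1,\dots,n\}$ and a speed $0<s_n\le(N/|S_n|)^p$. Whenever $n$ jobs are outstanding, it runs those with ranks in $S_n$ at speed $s_n$. The sets and speeds may depend arbitrarily on $n$, $\alpha$ and $N$. Both algorithms of \cite{VN} are of this form.

\begin{theorem}\label{thm:class}
The following hold for both problems as $\alpha\to1$, with $o(1)$ terms that depend only on $\alpha$.
\begin{itemize}
\item[(a)] Every equal-speed rank rule has competitive ratio at least $(\frac1{27}-o(1))(q/\ln q)^2$.
\item[(b)] If $\beta$ solves $\beta^{1/q}=1-3\beta$, then \lcfs{} has competitive ratio at most $(18+o(1))(q/\ln q)^2$.
\end{itemize}
\end{theorem}

{\it Discussion:} The analysis in \cite{VN} needs a small $\beta$, while the simulations there favor a large one. For $\alpha=2$ and $3$, the worst case also favors a large one. The choice $\beta=1/6$ has ratio above $6$, and EQUI beats every $\beta\le0.62$ for $\alpha=2$ and every $\beta\le0.86$ for $\alpha=3$. Near $\alpha=1$ the order is reversed. EQUI is exponential in $q$, a small $\beta$ is nearly quadratic, and no equal-speed rank rule improves on that by more than a constant factor.

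\subsection{Proof of Theorem \ref{thm:class}}
A rule that serves few jobs can be made to waste its power on a few long ones. A rule that serves many jobs loses on an accelerating input. Edmonds \cite{EdmondsLB} uses a similar tension, with sequential jobs absorbing the resources. Here all jobs have the same speedup, so $\opt$ has to pay for the long jobs as well.

\begin{lemma}\label{lem:narrow}
Let $v\in(0,1)$ solve $v^{1/q}=1-v$. If $|S_n|\le\beta_0n$ for infinitely many $n$, then the ratio of the rule is at least $1/(3v\beta_0)$ for both problems.
\end{lemma}

\begin{lemma}\label{lem:wide}
Let $\beta_0\in(0,1)$, let $1/\gamma$ be a positive integer, and suppose that
\[
\lambda=\big((1+\gamma)(1-\beta_0/2)\big)^{p/2}(4/\gamma)^{1/q}<1 .
\]
If $|S_n|\ge\beta_0n$ for all large $n$, then the ratio of the rule is at least $1/\gamma$ for both problems.
\end{lemma}

\begin{lemma}\label{lem:laps}
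If $\beta^{1/q}=1-3\beta$, then the ratio of \lcfs{} is at most $2/\beta^2$ for both problems.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:class}]
For fixed $c>0$, the root of $x^{1/q}=1-cx$ is $(1+o(1))\ln q/(cq)$. Part (b) therefore follows from Lemma \ref{lem:laps}.

For part (a), take $\beta_0=9\ln q/q$ and $1/\gamma=\lceil q^2\rceil$. Then
\[
\ln\lambda\le\frac p2\Big(\gamma-\frac{\beta_0}2\Big)+\frac{\ln(4/\gamma)}q=\Big(-\frac14+o(1)\Big)\frac{\ln q}q,
\]
so $\lambda<1$ for large $q$. Every rule satisfies the hypothesis of Lemma \ref{lem:narrow} or of Lemma \ref{lem:wide}. Its ratio is thus at least
\[
\min\Big\{\frac1{3v\beta_0},\,q^2\Big\}=\Big(\frac1{27}+o(1)\Big)\Big(\frac q{\ln q}\Big)^2.\qedhere
\]
\end{proof}

\section{Conclusions}
We determined the flow time competitive ratio of EQUI under a sum power constraint for every $\alpha>1$. The potential function is tight because its optimizer describes an actual offline schedule. For $\alpha=2$ and $3$, the ratios are about $1.603$ and $1.160$, with or without the energy term. As $\alpha\to1$, the best equal-speed rank rule has ratio $\Theta((q/\ln q)^2)$.

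Our lower bounds concern these algorithms, and not all online algorithms. We have not determined the flow time + energy ratio of EQUI outside the conditions of Theorem \ref{thm:energy}, nor the best $\beta$ for a fixed $\alpha$. For $\alpha=2$, the best ratio over all $\beta$ lies between $1.366$ and $1.604$.

\appendix
\section{}
\begin{proof}[Proof of Lemma \ref{lem:drift}]
At almost every $t$, all lags are differentiable, equal lags have equal derivatives, and zero lags have derivative zero. Fix such a $t$. Append the outstanding jobs of EQUI with zero lag to the end of the positive list. Let $\omega(j)$ be the weight of the position of job $j$ in its list. Then
\[
d\Phi/dt=\sum_j\omega(j)\,(s_j^o-s_j),
\]
where $s_j^o$ and $s_j$ are the speeds of $j$ with $\opt$ and with EQUI.

Let the positive list contain $uN$ jobs, of which $\opt$ has finished $bN$. All $uN$ are outstanding with EQUI. Let $aN$ jobs be outstanding only with $\opt$. The negative list then contains $(\nu-u+a)N$ jobs. All of them are outstanding with $\opt$, and $(\nu-u)N$ of them with EQUI. This gives $n_o/N=\nu-b+a$.

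The weights are non-decreasing along each list, so the jobs of EQUI have total weight at least $NY$. By the same monotonicity and Jensen's inequality, the sum of $\omega(j)^q$ over the jobs of $\opt$ is at most $NX$. H\"older's inequality now gives $\sum_j\omega(j)s_j^o\le(NX)^{1/q}(P^o_{\rm sum})^p$. Dividing by $N$ proves the claim.
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:offline}]
Write $G=G_\beta$ and fix $\xi'\in(0,\xi)$. Since $p<1$, any $c'$ slightly below $c_1(1-\xi^q)/(1-\xi'^q)$ satisfies
\begin{equation}\label{eq:slack}
uc'(1-\xi'^q)+\eta c_2<q,\qquad c'^p(1-\xi'^q)>qG .
\end{equation}
Call job $k$ {\it early} if $\lfloor uk\rfloor>\lfloor u(k-1)\rfloor$, and {\it late} otherwise. Before time $1$, use the clock $x=1/(1-t)$. Job $k$ arrives at $x=k$, and $dt=dx/x^2$.

{\it Before time $1$.} Ignore the jobs $k<k_0$, where $k_0$ is a constant independent of $K$. Give early job $k$ the power $c'k^{q-1}x^{-q}$ while $k\le x\le k/\xi'$. Give late job $k$ the power $c_2k^{q-1}x^{-q}$ while $x\ge k$. Summed over all $k\ge1$, these powers are Riemann sums that tend to
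\[
\big(uc'(1-\xi'^q)+\eta c_2\big)/q<1
\]
as $x\to\infty$. No power is used for $x<k_0$, so the schedule is feasible for large $k_0$.

The work offered to early job $k$ is
\[
\int_k^{k/\xi'}\big(c'k^{q-1}x^{-q}\big)^p\,\frac{dx}{x^2}=\frac{c'^p(1-\xi'^q)}q\,k^{-1-p}.
\]
By \eqref{eq:G} and \eqref{eq:slack}, this exceeds $w_k$ if $k_0$ is large. The flow time of this job is thus at most $(1-\xi')/k$. Late job $k$ accrues flow time at most $1/k$ before time $1$. By the same integral, its remaining size at time $1$ is at most $(G-c_2^p/q+o(1))k^{-1-p}$. The total flow time before time $1$ is at most $(1-u\xi'+o(1))\ln K$.

{\it After time $1$.} Run heSRPT \cite{BVH}, whose cost we recall. Put $\phi_i=(i^q-(i-1)^q)^{1/q}$, which increases with $i$ and is at most $q^{1/q}i^p$. With $n$ jobs left, heSRPT runs the $i$-th largest at speed $(\phi_i/n)^{q-1}$. This uses power $1$ and preserves the order of the remaining sizes $w_{(i)}$. It decreases $\sum_i\phi_iw_{(i)}$ at rate $n$, so the flow time equals the initial value of that sum. By the rearrangement inequality, listing the jobs in any other order gives an upper bound.

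List the ignored jobs and the late jobs in order of arrival. Late job $k$ has position $\eta k+O(1)$, and the late jobs have density $\eta$. The flow time after time $1$ is therefore at most
\[
\big(q^{1/q}\eta^{1+p}(G-c_2^p/q)+o(1)\big)\ln K .
\]
The total speed of heSRPT is at least $1$, and $\sum_kw_k<\infty$. Hence the length of the schedule, and with it the energy, is bounded independently of $K$. Letting $K\to\infty$ and then $\xi'\to\xi$ completes the proof.
\end{proof}

\section{}\label{app:saddle}
\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Put $B=A^\alpha$ and $M=(1+B)^p$, and note that $A^q=B^{q-1}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
Au^{1+p}+\eta^{1+p}\ge A/M,\qquad \min_bL(A,1,b)=1+\theta A-M .
\end{equation}

{\it Existence of the maximum.} Since $L$ is concave in $A$, so is $g$. By Young's inequality,
\[
H\le\eta+A\big(q(u-b)\big)^{1/q}\le\eta+pB+u-b .
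\]
Together with \eqref{eq:holder}, this gives
\begin{equation}\label{eq:gpos}
g(A)\ge\theta A/M-pA^\alpha,
\end{equation}
which is positive for small $A$. Also $g(A)\le L(A,1,1)=\theta A$ and $g(A)\le L(A,1,0)=1-(1-\theta)A$. Hence $g$ attains a positive maximum on $(0,\infty)$.

{\it Uniqueness of the minimizer, for every $A>0$.} If $b=u$, then $L\ge\theta A/M$ by \eqref{eq:holder}. Since
\[
\theta A/M-(1+\theta A-M)=(M-1)(1-\theta A/M)>0,
\]
no minimizer has $b=u$. For fixed $u$, the derivative $\partial L/\partial b=(Bb/H)^{q-1}-1$ is strictly increasing in $b$, and $H=\eta$ at $b=u$. So every minimizer has $\eta<Bu$, and its $b$ is the unique solution in $(0,u)$ of
\begin{equation}\label{eq:b}
Bb=H .
\end{equation}

We may thus restrict to $u\in I=(1/(1+B),1]$, with $b$ given by \eqref{eq:b}. Then $(1+1/B)H^q=A^qu^q+\eta^q$. Put
\[
\tau=\big(\eta/(Bu)\big)^p\in[0,1),\qquad R=u+\eta\tau^q\le1 .
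\]
The quantities in \eqref{eq:c} become
\[
c_1=q(1+1/B)/R>1,\qquad c_2=c_1\tau^q<c_1 .
\]
Let $f(c)=c^{1/q}-c/q$, which increases on $[0,1]$ and decreases on $[1,\infty)$. Since $\partial L/\partial b=0$, differentiation along $I$ gives
\[
\frac{dL}{du}=H\big(f(c_1)-f(c_2)\big),\qquad u\frac{dR}{du}=R-q\tau^q .
\]

Where $c_2>1$, we have $f(c_1)<f(c_2)$, and $L$ decreases. Where $c_2\le1$, we have $R>q\tau^q$, so $R$ increases. Since $\tau$ decreases with $u$, both $c_1$ and $c_2$ strictly decrease there. It follows that $\{c_2\le1\}$ is a subinterval of $I$ ending at $u=1$, and that $f(c_1)-f(c_2)$ strictly increases on it.

Hence the minimizer is unique and has $c_2\le1$. It is $u=1$ if $f(c_1)\le0$ at $u=1$. Otherwise it is the unique point of $I$ at which $f(c_1)=f(c_2)$.

{\it The identities.} Danskin's theorem \cite{Danskin} states that if a function and its derivative in a parameter are continuous, and its minimum over a compact set is attained at a single point, then the minimum is differentiable in the parameter, with the derivative taken at that point. It applies to $L$, since $0\le\partial H/\partial A\le(u^q-b^q)^{1/q}$ gives continuity also where $H=0$. Thus
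\[
Ag'(A)=\theta Au^{1+p}-\frac{A^q(u^q-b^q)}{H^{q-1}}=uH\Big(\frac{c_1^{1/q}}{1+p}-\frac{c_1(1-\xi^q)}q\Big).
\]
So $g'(A)=0$ is equivalent to the second identity in \eqref{eq:balance}. The first identity is the definition of $H$. Finally, substituting $g'(A)=0$ into \eqref{eq:L} gives
\[
g(A)=1-b+\theta\eta^{1+p}-\eta^q/H^{q-1}.
\]
This is \eqref{eq:value}, because $\eta^q/H^{q-1}=q^{-p}c_2^p\eta^{1+p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
By \eqref{eq:holder} and H\"older's inequality,
\[
g(A)\le1+\theta A-M\le1-(1-\theta^q)^{1/q}.
\]
The second inequality is tight at $B=\theta^q/(1-\theta^q)$. For this $B$ and $u=1$, we have $c_1=q/\theta^q=(1+p)^q$. The condition $f(c_1)\le0$ then reads $(1+p)^{q-1}\ge q$. When it holds, $u=1$ is the minimizer, so the first inequality is tight too.

The function $(q-1)\ln(2-1/q)-\ln q$ is positive at $q=13/4$ and increasing from there on. This covers $\alpha\le13/9$. As $q\to\infty$, we have $\theta^q\to0$, and so
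\[
1/\rho(\alpha)\sim\theta^q/q=(2-1/q)^{-q}\sim2^{-q}\sqrt e.\qedhere
\]
\end{proof}

\section{}
\begin{proof}[Proof of Theorem \ref{thm:energy}]
Write $\rho=\rho(\alpha)\ge1$. The lower bound was proved with Theorem \ref{thm:equi}. For the upper bound, use \eqref{eq:phi} with $h_\pm=\max\{y_\pm,\ell\}$. The speed of EQUI is now $s=\min\{1,\nu^{-p}\}$. Define
\[
\Psi(X)=\max_{0\le P\le1}\big(P^pX^{1/q}-P\big)=\begin{cases}X/\ell^q&\text{if }X\le\alpha^q,\\X^{1/q}-1&\text{if }X\ge\alpha^q.\end{cases}
\]
For all $X$, we have $X^{1/q}-1\le\Psi(X)\le X/\ell^q$. By Lemma \ref{lem:drift}, the running condition
\[
(n+\min\{n,N\})/\rho+d\Phi/dt\le n_o+P^o_{\rm sum}
\]
follows once we show that
\begin{equation}\label{eq:Z}
Z:=\Psi(X)-sY-(\nu-b+a)\le-(\nu+\min\{\nu,1\})/\rho .
\end{equation}

We have $\Psi'(X)=1/(q\max\{\alpha,X^{1/q}\}^{q-1})$, $h_-(r)^q=q\max\{\alpha,r\}^{q-1}$ and $\int_0^rh_-^q\ge r^q$. Hence, for every $C\ge0$,
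\begin{equation}\label{eq:mono}
\Psi\Big(C+\int_0^rh_-^q\Big)-r\quad\text{is non-increasing in }r .
\end{equation}
We may therefore assume $a=0$.

In this proof, let $\eta=\nu-u$. Let $\Omega$ be the disjoint union of $[0,u]$ and $[0,\eta]$. Let $(h,y)$ equal $(h_+,y_+)$ on the first interval and $(h_-,y_-)$ on the second. Let $O$ be $\Omega$ with the part $[0,b)$ of the first interval removed. Then $X=\int_Oh^q$ and $Y=\int_\Omega h$, and $O$ has measure $\nu-b$.

{\it Case I: $\nu\le1$.} Here $s=1$, and $x=h/\ell$ takes values in $[1,x_1]$. By (i) and convexity,
\[
Z\le\int_\Omega(x^q-1-\ell x)\le-2\nu/\rho .
\]

{\it Case II: $\nu>1$.} For fixed $\nu$, choose $(u,b)$ to maximize $Z$. Among the maximizers, take the largest $u$, and then the smallest $b$. Put $\Lambda=X^{1/q}$.

If $\Lambda<\alpha$, a small decrease of $b$ would not decrease $Z$, because $h\ge\ell$. So $b=0$. This gives $\ell<\Lambda<\alpha$, which forces $\alpha>2$.

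In either case $\Lambda>0$. Define $\hat s=(h/\Lambda)^{q-1}$ on $O$, and $\hat s=0$ elsewhere. Then $\int\hat s^\alpha=1$ and $\int h\hat s=\Lambda$. We claim that
\begin{equation}\label{eq:alt}
b=0,\quad\text{or}\quad\eta=0,\quad\text{or}\quad(\ell/\Lambda)^{q-1}\le s .
\end{equation}
Suppose not. Then $\Lambda\ge\alpha$, $\eta>0$, and $\hat s>s$ throughout $O$. Moreover,
\[
Z=\int_\Omega h(\hat s-s)-1-(\nu-b).
\]
If a piece of $O$ is moved from the end of one interval to the end of the other, keeping its values of $\hat s$, this expression is a lower bound for the new $Z$. There are three possibilities.
\begin{itemize}
\item If $h_+(u)\ge h_-(\eta)$, increase $u$ slightly. The weights on the moved piece do not decrease, so $Z$ does not decrease. This contradicts the choice of $u$.
\item If $h_+(u)<h_-(\eta)$ and $b<u$, decrease $u$ slightly. The weights on the moved piece increase, so $Z$ increases.
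\item If $h_+(u)<h_-(\eta)$ and $b=u$, increase $u$ and $b$ by the same small amount. By \eqref{eq:mono}, $\Psi(X)-(\nu-b)$ does not decrease. Since $Y$ decreases, $Z$ increases.
\end{itemize}
Each possibility is a contradiction, which proves \eqref{eq:alt}.

Next, we show that $\int_\Omega(h-y)(\hat s-s)\le0$. Under the third alternative in \eqref{eq:alt}, this holds pointwise, since $h>y$ only where $h=\ell$. Under the first two, $\hat s$ is a non-decreasing function of $y$, while $h-y$ is a non-negative, non-increasing function of $y$. Also, $\int\hat s\le\nu^{1/q}=\nu s$ by H\"older's inequality. Chebyshev's integral inequality then gives the assertion. Consequently,
\[
\Lambda-sY=\int_\Omega h(\hat s-s)\le\int_\Omega y(\hat s-s)\le\Big(\int_Oy^q\Big)^{1/q}-s\int_\Omega y\le\nu-b-\nu/\rho,
\]
where the last step is \eqref{eq:key}. Thus $Z\le\Psi(X)-\Lambda-\nu/\rho$.

If $\Lambda\ge\alpha$, then $\Lambda-\Psi(X)=1\ge1/\rho$. Otherwise, $\Lambda-\Psi(X)=\Lambda-(\Lambda/\ell)^q$. This expression increases on $[\ell,\alpha]$, so it is at least $\ell-1\ge1/\rho$ by (ii). This proves \eqref{eq:Z}.

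{\it The conditions.} For $\alpha=2$ and $3$, they are checked in Appendix \ref{app:num}. For $\alpha\le13/9$, the inequality $(1+p)^{q-1}\ge q$ gives $\theta^q\le1/(1+p)\le2/3$. Hence $A^\alpha=\theta^q/(1-\theta^q)\le\alpha$, and $x_1=1$. Since $q>3$, we get $2/\rho\le2(1-3^{-1/3})<1<\ell$, which is (i). Condition (ii) holds because $\alpha\le2$.
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:narrow}]
Fix $n$ with $m=|S_n|\le\beta_0n$. Write $S_n=\{i_1<\dots<i_m\}$ and $s=s_n\le m^{-p}$. Put $k=\lfloor vm\rfloor+1\le m$, and let $T$ be a large integer.

Release $n$ jobs at time $0$. Those of ranks $i_1,\dots,i_k$ are {\it long} and have size $Ts$. If $k<m$, the job of each rank $r\ge i_{k+1}$ has size $s\,|S_n\cap[i_{k+1},r]|$, and one further job of size $(m-k)s$ arrives at each time $1,\dots,T$. All other initial jobs have size $1$. If $k=m$, there are no further arrivals.

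Suppose $k<m$. After one time unit, the job of rank $r\ge i_{k+1}$ has remaining size $s\,|S_n\cap[i_{k+1},r-1]|$. So exactly the job of rank $i_{k+1}$ departs, the later jobs move down by one rank, and the new arrival restores the original sizes at ranks $i_{k+1},\dots,n$. If $k=m$, no job departs before time $T$. In both cases, the rule has flow time at least $nT$.

Since $k/m>v$, we have $(k/m)^{1/q}>1-k/m$, and therefore $k\cdot k^{-p}>(m-k)s$. An offline schedule can thus finish each later arrival within $k$ time units, using a constant power strictly below $1/k$. At most $k$ such jobs run at once. The spare power finishes the initial jobs that are not long, in time independent of $T$. From time $T+k$, run the long jobs at speed $k^{-p}\ge s$, which takes at most $T$ more time units.

This schedule has flow time at most $3kT+O(1)$ and energy at most $2NT+O(1)$. Letting $T\to\infty$, the ratio is at least $n/(3v\beta_0n+3+2N)$. Now let $n\to\infty$.
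\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wide}]
Fix a large integer $T$. Let $n_0$ be a large multiple of $\gamma^{-T}$, and put $n_i=n_0(1+\gamma)^i$ for $i\le T$. Batch $0$ consists of jobs $1,\dots,n_0$, and batch $i\ge1$ of jobs $n_{i-1}+1,\dots,n_i$. Let $\pi_{k,i}$ be the fraction of $S_{n_k}$ that lies in batch $i$.

Every $r$ in batch $i\ge1$ satisfies $n_i\le(1+\gamma)(r-1)$. Since $|S_{n_k}|\ge\beta_0n_k$, the average of $r-1$ over $S_{n_k}$ is at most $(1-\beta_0/2)n_k$. With $x_i=\sqrt{n_i/n_k}$, we thus have
\[
\sum_{i=1}^k\pi_{k,i}x_i^2\le(1+\gamma)(1-\beta_0/2),\qquad\sum_{i=1}^kx_i\le\frac1{1-(1+\gamma)^{-1/2}}\le\frac4\gamma .
\]
The H\"older and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:contract}
\sum_{i=1}^kx_i\pi_{k,i}^p\le\Big(\sum_{i=1}^kx_i\pi_{k,i}\Big)^p\Big(\sum_{i=1}^kx_i\Big)^{1/q}\le\lambda .
\end{equation}
In particular, $\pi_{i,i}<1$ for $i\ge1$. We can therefore define $\Delta_T,\dots,\Delta_1\ge1$, in this order, by
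\[
\Delta_i=1+\sum_{k=i}^T\pi_{k,i}^p\Delta_k .
\]
Multiplying by $\sqrt{n_i}$, summing over $i$, and using \eqref{eq:contract} gives
\[
(1-\lambda)\sum_{i=1}^T\sqrt{n_i}\,\Delta_i\le(4/\gamma)\sqrt{n_T}.
\]
Hence $D=\sum_i\Delta_i$ satisfies $n_0D=O(\sqrt{n_0n_T})=o(n_T)$ as $T\to\infty$.

The input has $T$ consecutive stages. Stage $i$ lasts $\Delta_i$ and begins with the arrival of batch $i$. Batch $0$ arrives at time $0$, ahead of batch $1$. Job $j$ has size
\[
\frac1{n_T}+\sum_{1\le k\le T:\ j\in S_{n_k}}s_{n_k}\Delta_k .
\]
The rule finishes no job during these stages, so its flow time is at least $\sum_in_i\Delta_i\ge n_T$.

By the triangle inequality and $s_{n_k}\le|S_{n_k}|^{-p}$, the size vector of batch $i\ge1$ has $\alpha$-norm at most $\Delta_i$. That of batch $0$ has $\alpha$-norm at most $1+D$. Jobs whose size vector has $\alpha$-norm at most $\Delta$ can be finished in time $\Delta$, using speeds $w_j/\Delta$. So an offline schedule can finish each batch $i\ge1$ within stage $i$, and batch $0$ afterwards. Its flow time + energy is at most
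\[
\gamma\sum_in_i\Delta_i+(n_0+N)(2D+1)=(\gamma+o(1))\sum_in_i\Delta_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:laps}]
We use the potential function of \cite{VN}, and average its drift over time. With $r_j$ the rank of job $j$, let
\[
\Phi=\sum_{j\text{ outstanding}}(r_j/P_{r_j})^p\max\{z_j,0\}.
\]
It is unchanged at arrivals. It does not increase at departures, because $r/P_r$ is non-decreasing. It is zero whenever $n=0$.

Let $c_o(t)$ be the cost rate of $\opt$, which is $n_o$ for Problem \eqref{eq:flow} and $n_o+P^o_{\rm sum}$ for Problem \eqref{eq:energy}. When $n\ge1$, put $x=c_o/(\beta n)$ and $m=\lceil\beta n\rceil$.

At least $m-n_o$ of the running jobs have been finished by $\opt$, and so have positive lag. Each has rank above $(1-\beta)n$. The algorithm therefore decreases $\Phi$ at rate at least
\[
(1-\beta)^pn^pm^{-p}\max\{m-n_o,0\}\ge n\beta^{1/q}(1-\beta-x).
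\]
The rate at which $\opt$ increases $\Phi$ is at most $(n/P_n)^pn_o^{1/q}(P^o_{\rm sum})^p$. If $P_n=N$, this is at most $n\beta^{1/q}x^{1/q}$. If $P_n=n<N$, it is at most $c_o\le n\beta^{1/q}x$. Thus
\[
d\Phi/dt\le n\beta^{1/q}\psi(x),\qquad\psi(x)=x^{1/q}+2x-1+\beta .
\]
The function $\psi$ is concave and increasing, and $\psi(\beta)=0$. Let $F=\int n\,dt$ and $C_o=\int c_o\,dt$. Integrating, and applying Jensen's inequality with weights $n\,dt/F$, gives $\psi(C_o/(\beta F))\ge0$. Hence $F\le C_o/\beta^2$. For Problem \eqref{eq:energy}, the energy of the algorithm is at most $F$.
\end{proof}

\section{Numerical results}\label{app:num}
For $\alpha=2$ and $3$, we compute $\rho(\alpha)$ from one scalar equation. Given $\tau\in(0,1)$, put
\[
c_1=\Big(\frac{q(1-\tau)}{1-\tau^q}\Big)^\alpha,\qquad c_2=c_1\tau^q .
\]
Obtain $\xi$ from the second identity in \eqref{eq:balance}, and then $\eta=1-u$ from the first. Suppose that $\xi,\eta\in(0,1)$ and
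\begin{equation}\label{eq:tau}
\eta c_1\xi^q-q\tau^\alpha=0 .
\end{equation}
Set $b=\xi u$ and $A^\alpha=\eta/(u\tau^\alpha)$. The first identity in \eqref{eq:balance} shows that $c_1$ and $c_2$ agree with \eqref{eq:c}. Equation \eqref{eq:tau} is then \eqref{eq:b}, and the choice of $c_1$ gives $f(c_1)=f(c_2)$. By Appendix \ref{app:saddle}, $(u,b)$ is the minimizer and $g'(A)=0$. Since $g$ is concave, $\rho(\alpha)=1/L(A,u,b)$.

The left side of \eqref{eq:tau} changes sign on $(0.1857,0.1858)$ for $\alpha=2$, and on $(0.2986,0.2987)$ for $\alpha=3$. The roots give the following rounded values.
\begin{center}
\begin{tabular}{c|ccccc}
$\alpha$&$\tau$&$A$&$u$&$b$&$\rho(\alpha)$\\\hline
$2$&$0.1857$&$1.948$&$0.884$&$0.405$&$1.6034$\\
$3$&$0.2987$&$2.071$&$0.809$&$0.180$&$1.1601$
\end{tabular}
\end{center}
The quantities in Theorem \ref{thm:energy} are as follows.
\begin{center}
\begin{tabular}{c|cccc}
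$\alpha$&$x_1$&$2/\rho(\alpha)$&$\ell$&$1+\ell x_1-x_1^q$\\\hline
$2$&$1.38$&$1.25$&$2$&$1.86$\\
$3$&$1.44$&$1.72$&$1.89$&$1.99$
\end{tabular}
\end{center}
Condition (i) says that $2/\rho(\alpha)$ is at most each of the last two entries in its row, which holds in both cases. Condition (ii) is automatic for $\alpha=2$. For $\alpha=3$, it holds because $1/\rho(3)<0.87<\ell-1$.

\end{document}
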